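\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\ReLU}{\ensuremath{\mathtt{ReLU}}}
\newcommand{\SinTU}{\ensuremath{\mathtt{SinTU}}}
\newcommand{\sine}{\ensuremath{\mathtt{sine}}}
\newcommand{\MN}{\mathcal{MN}}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calH}{\mathcal H}
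\newcommand{\calK}{\mathcal K}
\newcommand{\calS}{\mathcal S}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bs}{\bm s}
\newcommand{\bk}{\bm k}
\newcommand{\bg}{\bm g}
\newcommand{\bh}{\bm h}
\newcommand{\bth}{\bm\theta}
\newcommand{\bpsi}{\bm\psi}
\newcommand{\bPsi}{\bm\Psi}

\title{Fourier Multi-Component Networks of Fixed Width:\\ The Critical Rank Is the Input Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-component and multi-layer neural network (MMNN) passes only a few numbers from one layer to the next, and their count is its rank. Zhang, Zhao, Zhong, and Zhou proved that MMNNs of rank $3d$ with sine-type activations approximate Lipschitz functions on $[0,1]^d$ at a rate exponential in depth. We determine how far the rank can be lowered. Let $d\ge2$ and $1\le p<\infty$, fix a width of at least $2d+3$, and take as activation \sine, a truncated sine (\SinTU), or \sine{} together with \ReLU. Then MMNNs of unbounded depth are dense in $L^p([0,1]^d)$ if and only if their rank is at least $d$, and at rank $d$ the rate is already exponential. The lower bound allows arbitrary real weights. It rests on a stronger statement: if a network of fixed size with these activations has only $d-1$ outputs, then no decoder can recover its input to accuracy $\eps$, except on a set whose measure tends to zero with $\eps$ uniformly in the weights. The resulting error floor is positive but not explicit. We also show that, already at rank two, it is smaller than every inverse power of the width as the width grows.
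\end{abstract}

\noindent\textbf{Keywords}: low-rank structures, sine activation, approximation lower bounds, unbounded weights, o-minimality

\section{Introduction}\label{sec:intro}

The size of a fully connected network is described by its width and depth. An MMNN has a third dimension. Each layer combines its neurons into a small number of components, and the next layer sees only these components. The largest number of components is the rank. For Fourier MMNNs, whose activations are built from the sine function, \citet{ZZZZ} obtained the $L^p$ error $2\sqrt d\,N^{-L}$ for $1$-Lipschitz functions on $[0,1]^d$, using width $O(dN)$, rank $3d$, and depth $L+2$. Since a low rank is the purpose of the architecture, it is natural to ask how much of the rank $3d$ is needed.

One might expect rank one to be enough. The construction of \citet{ZZZZ} only has to identify the small cube that contains the input, and the index of this cube is a single number. A layer of $d$ floor neurons computes it at every resolution. There is even a continuous activation for which $d$ neurons followed by one neuron are universal in $L^p$ \citep{CWW}. The usual tools do not exclude the same behavior for \sine. Dimension counting gives nothing, because an $L^p$ error ignores small sets. Counting oscillations or parameters gives nothing, because the weights are unbounded and two sine neurons already fit arbitrary data on $\{1,\dots,K\}$. Moreover, once the depth is unbounded, the layers after a bottleneck can approximate any function of its output.

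We show that the answer is nevertheless exactly $d$. Throughout the paper $d\ge2$, errors are measured in $L^p$ with $1\le p<\infty$, and all weights may be chosen freely. Our contributions are as follows; see also Table~\ref{tab}.

\begin{itemize}
\item First, we prove that a \sine/\SinTU/\ReLU{} network with a fixed number of neurons cannot compress $d$ coordinates into $d-1$, whatever its depth and weights and whatever decoder follows it (Theorem~\ref{thm:lower}). Consequently, there is one Lipschitz function that MMNNs of rank below $d$ fail to approximate at every fixed width, however deep they are.

\item Next, we show that rank $d$ attains the error bound of \citet{ZZZZ} with the same activations, about half the width, and depth $3L+2$ (Theorem~\ref{thm:rankd}).

\item Then, we study how many layers need $d$ components. At fixed width, their number must tend to infinity as the error $\eps$ for Lipschitz targets tends to zero. With \SinTU, or with \sine{} and \ReLU, it is enough to have $O(\log\log(1/\eps))$ of them, followed by $O(\log(1/\eps))$ layers with one component. A variant of this construction gives an exponential rate at rank $d$ for \sine{} alone (Theorem~\ref{thm:few}).

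\item Finally, we show that the error floor below the critical rank is very low. For Lipschitz targets it is at most of order $\exp(-cN^{1/(2d)})$ at width $N$ and rank two (Theorem~\ref{thm:two}). With a \ReLU{} first layer and rank below $d$, it is at least an inverse power of $N$.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Worst-case $L^p$ error of \SinTU-activated MMNNs for $1$-Lipschitz targets.}\label{tab}
\begin{tabular}{lcccc}
\toprule
 & rank & width & depth & error\\
\midrule
\citet{ZZZZ} & $3d$ & $2d(4N-1)$ & $L+2$ & $\le 2\sqrt d\,N^{-L}$\\
Theorem~\ref{thm:rankd} & $d$ & $2d(2N-1)$ & $3L+2$ & $\le 2\sqrt d\,N^{-L}$\\
Theorem~\ref{thm:lower} & $\le d-1$ & $N$ & unbounded & $\ge c(N,d)>0$\\
Theorem~\ref{thm:two} & $2$ & $N$ large & unbounded & $\le 2\sqrt d\,e^{-cN^{1/(2d)}}$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:main} recalls the architecture, states the results, and compares them with earlier work. Section~\ref{sec:conclusion} lists the questions that remain. Appendix~\ref{app:A} derives the theorems from four propositions, which are proved in Appendix~\ref{app:B}.

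\section{The Role of the Rank}\label{sec:main}

We fix the network classes in Section~\ref{sec:structure}, present the lower and upper bounds in Section~\ref{sec:results}, and discuss related work in Section~\ref{sec:related}.

\subsection{Structure of MMNNs}\label{sec:structure}

An MMNN of \textbf{depth} $m$ is a composition $\bh_m\circ\dots\circ\bh_1$ of layers
\[
\bh_i:\R^{d_{i-1}}\to\R^{d_i},\qquad \bh_i(\bx)=\bm A_i\,\varrho(\bm W_i\bx+\bm b_i)+\bm c_i,
\]
where $d_0=d$, $d_m=1$, and $\bm W_i$ has $n_i$ rows. The $i$-th layer has $n_i$ neurons and $d_i$ components. The \textbf{width} is $\max_i n_i$, with the last layer included, and the \textbf{rank} is $\max_{i\ge1}d_i$. We write $\MN_\varrho\{N,R,L\}$ for the functions realized with width at most $N$, rank at most $R$, and depth at most $L$.

The truncated sines of \citet{ZZZZ} are $\SinTU_s(x)=\sin(\max\{x,s\})$. We set
\[
\calS=\{\SinTU_s:s\in\R\}\quad\text{and}\quad \calS^+=\calS\cup\{(\sine,\ReLU)\},
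\]
where the pair means that each neuron may use either function.

The lower bound holds in a larger class. An \textbf{encoder of size $n$} is a map $\bh:\R^d\to\R^{d-1}$ computed by at most $n$ ordered neurons. Each neuron applies \sine, \ReLU, or a member of $\calS$ to an affine function of the input and of the earlier neurons. The output is an affine function of the input and of all neurons. If the $\ell$-th layer of an MMNN of width $N$ has fewer than $d$ components, then its first $\ell$ layers, padded with zero outputs, form an encoder of size $\ell N$.

\subsection{Approximation Limits and Capability}\label{sec:results}

Our main result says that the information lost in an encoder cannot be restored. We write $|E|$ for the Lebesgue measure of $E$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$. In both statements below, $\bh$ ranges over all encoders of size $n$, and $G$ ranges over all Borel maps on $\R^{d-1}$ with the appropriate range.
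\begin{enumerate}
\item[(i)] For every $n\in\N^+$,
\[
\lim_{\eps\to0^+}\ \sup_{\bh,G}\ \big|\{\bx\in[0,1]^d:\|G(\bh(\bx))-\bx\|_\infty\le\eps\}\big|=0.
\]
\item[(ii)] There is a $1$-Lipschitz function $f:[0,1]^d\to\R$ such that, for every $n\in\N^+$,
\[
c(n,d):=\inf_{\bh,G}\|G\circ\bh-f\|_{L^1([0,1]^d)}>0.
\]
\end{enumerate}
\end{theorem}

Thus an MMNN of width $N$ can approximate $f$ with error below $c(\ell N,d)$ only if each of its first $\ell$ layers has at least $d$ components. The next theorem shows that no more are needed. Here $\omega_f$ is the modulus of continuity of $f$ with respect to the Euclidean norm.

\begin{theorem}\label{thm:rankd}
Let $d\ge2$, $f\in C([0,1]^d)$, $\varrho\in\calS^+$, $N,L\in\N^+$, and $p\in[1,\infty)$. Then some $\phi\in\MN_\varrho\{2d(2N-1),\,d,\,3L+2\}$ satisfies
\[
\|\phi-f\|_{L^p([0,1]^d)}\le2\sqrt d\cdot\omega_f(N^{-L}).
\]
For $\varrho=(\sine,\ReLU)$, width $d(2N-1)$ suffices.
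\end{theorem}

Although the number of layers with $d$ components must be unbounded, it may grow very slowly.

\begin{theorem}\label{thm:few}
Let $d\ge2$, $f\in C([0,1]^d)$, $\varrho\in\calS^+\cup\{\sine\}$, and $p\in[1,\infty)$. There is a constant $C=C(d,p)$ such that, for every integer $L\ge2$, some $\phi\in\MN_\varrho\{2d+3,\,d,\,CL\}$ satisfies
\[
\|\phi-f\|_{L^p([0,1]^d)}\le2\sqrt d\cdot\omega_f(2^{-L}).
\]
If $\varrho\in\calS^+$, we may take $C$ independent of $p$ and arrange that every layer after the first $C\log L$ has one component.
\end{theorem}

Applying Theorem~\ref{thm:lower}(ii) to the first layer and combining it with Theorem~\ref{thm:few} identifies the critical rank.

\begin{corollary}\label{cor}
Let $d\ge2$, $\varrho\in\calS^+\cup\{\sine\}$, $N\ge2d+3$, $R\in\N^+$, and $p\in[1,\infty)$. Then $\bigcup_{L\ge1}\MN_\varrho\{N,R,L\}$ is dense in $L^p([0,1]^d)$ if and only if $R\ge d$.
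\end{corollary}

Below the critical rank, the error can be driven to zero only by increasing the width. Our last theorem shows that this is very effective once two components are available.

\begin{theorem}\label{thm:two}
Let $d\ge2$, $\varrho\in\calS^+\cup\{\sine\}$, and $p\in[1,\infty)$. There are $c,N_0>0$, depending only on $d$ and $p$, such that for every $N\ge N_0$ and $f\in C([0,1]^d)$, some $\phi\in\bigcup_{L\ge1}\MN_\varrho\{N,2,L\}$ satisfies
\[
\|\phi-f\|_{L^p([0,1]^d)}\le2\sqrt d\cdot\omega_f\big(e^{-cN^{1/(2d)}}\big).
\]
\end{theorem}

\begin{remark}
No such bound holds at rank below $d$ if the first layer uses only \ReLU. In that case some $1$-Lipschitz target has error at least $c(d)N^{-d(d+1)}$, as we check at the end of Section~\ref{sec:pflower}.
\end{remark}

\begin{remark}\label{rem:triangle}
Theorem~\ref{thm:lower}(i) fails for the triangle wave $\operatorname{dist}(\cdot,\Z)$. For every integer $M$, the scalar $\sum_iM^{i-1}\big(Mx_i-\operatorname{dist}(Mx_i,\Z)\big)$ determines $\bx$ to accuracy $1/M$ on a set of measure $2^{-d}$. A proof must therefore use more about \sine{} than periodicity and piecewise analyticity.
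\end{remark}

The proof of Theorem~\ref{thm:lower} removes one neuron at a time. Because $\bh$ has $d-1$ outputs, its fibers are curves. If a decoder succeeds, the relevant pieces of these curves are short in the input space, and we show that some phase of the network must vary substantially along them. Such a piece survives when the biases are shifted in a suitable integer direction. This is where the transcendence of \sine{} enters. The same decoder therefore works, with smaller but still positive probability, for a one-parameter family of networks. Letting the parameter depend on the input makes one neuron constant, which gives a smaller encoder.

\subsection{Related Work}\label{sec:related}

Fast rates for networks with periodic or floor activations were found by \citet{YZ} and \citet{SYZ}. The closest work is \citet{ZZZZ}, whose Theorems~2.1 and~2.2 give the rate $N^{-L}$ at rank $3d$. Our Theorem~\ref{thm:rankd} keeps their two-sine interpolation and changes how digits are stored. \citet{ZSX} extended the rate to $L^p$ targets and to intermediate readouts. Neither paper proves a lower bound on the rank.

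The threshold $d$ also appears in the theory of minimum width. \ReLU{} networks of width $d\ge2$ are dense in $L^p([0,1]^d)$ \citep{KMP}, which already gives density at rank $d$ for $\varrho\in\calS^+$, without an exponential rate. The matching lower bound uses the kernel of the first weight matrix, as does the low-rank obstruction of \citet{CLKL}. In an MMNN that matrix may be injective, and the bottleneck comes after the nonlinearity. Topological obstructions to autoencoding \citep{KS} do allow nonlinear encoders, but they concern the uniform reconstruction error. They cannot yield Theorem~\ref{thm:lower}, which is false for the continuous activation of \citet{CWW}.

Lower bounds by metric entropy need a bound on the weights \citep{PW}, and those by zero counting exclude \sine{} on an unbounded domain \citep{Y21}. \citet{Y21} asked whether sine networks of fixed size are universal. \citet{Y23} conjectured that they are not, and proved this for certain networks with two hidden layers. The conjectured statement is contained in the case of Theorem~\ref{thm:lower}(ii) in which $G$ is a coordinate projection. The rank problem needs much more, since $G$ is arbitrary and the network as a whole has unbounded size.

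Several tools are borrowed. The proof of Proposition~\ref{prop:weight} adapts the argument with curves of nearly minimal gradient from \citet{Kurdyka}. Lemma~\ref{lem:der} is the dual form of the main step in the theorem of \citet{Ax}. In the constructions, the temporary use of an occupied component follows \citet{BC}, and rounding by an iterated map $z-c\sin2\pi z$ is familiar from analog computation \citep{GCB}. Proposition~\ref{prop:saw} is an instance of the root-exponential rational approximation discovered by \citet{Newman}.

\section{Conclusion}\label{sec:conclusion}

For $d\ge2$ and $p<\infty$, the rank $3d$ in the approximation theorems for Fourier MMNNs can be lowered to $d$ at the price of a constant factor in depth, and it cannot be lowered further. At rank $d$, a fixed width gives exponential convergence for Lipschitz targets. At rank $d-1$, a fixed width leaves a positive error for all depths and weights.

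Three questions remain. Our proof uses compactness and gives no explicit value of $c(n,d)$, so we do not know whether Theorem~\ref{thm:two} is close to optimal. We also do not know the least growth rate of the number of layers with $d$ components. Finally, the lower bound applies to the uniform norm and to frozen random inner weights, but our constructions cover neither setting.

\appendix

\section{Proofs of Theorems~\ref{thm:lower}, \ref{thm:rankd}, \ref{thm:few}, and~\ref{thm:two}}\label{app:A}

Section~\ref{sec:notation} sets up the notation, and Section~\ref{sec:ideas} states four propositions. Assuming them, we prove the lower bound in Section~\ref{sec:pflower} and the upper bounds in Section~\ref{sec:pfupper}.

\subsection{Notations}\label{sec:notation}

\begin{itemize}
\item For $n\ge0$, let $\calH_n$ be the class of \emph{sine circuits}
\[
\theta_j(\bx)=\bm w_j\cdot\bx+b_j+\sum_{i<j}u_{ji}\sin\theta_i(\bx),\qquad
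\bh(\bx)=\bm A\bx+\bm c+\sum_{j=1}^n\bm a_j\sin\theta_j(\bx)\in\R^{d-1},
\]
where $1\le j\le n$ and all weights are real. We call $\theta_1,\dots,\theta_n$ the phases. For $\bs\in\R^n$, replacing each $b_j$ by $b_j+s_j$ gives phases $\bth^{\bs}$ and output $\bh^{\bs}$. If $\bs'\in2\pi\Z^n$, then
\begin{equation}\label{eq:period}
\bth^{\bs+\bs'}=\bth^{\bs}+\bs'\quad\text{and}\quad\bh^{\bs+\bs'}=\bh^{\bs}.
\end{equation}

\item A map $\bh$ is \emph{$\eps$-injective} on $E$ if $\|\bx-\bx'\|_\infty\le\eps$ whenever $\bx,\bx'\in E$ and $\bh(\bx)=\bh(\bx')$. Let $\kappa_n(\eps)$ be the supremum of $|E|$ over the measurable sets $E\subseteq[0,1]^d$ on which some $\bh\in\calH_n$ is $\eps$-injective.

\item We also treat the phases as independent variables. Put $D=d+n$ and $\bz=(\bx,\bth)\in\R^D$. The \emph{system} of a circuit is the map $\bg:\R^D\to\R^{D-1}$ given by
\begin{align*}
g_j(\bz)&=\theta_j-\bm w_j\cdot\bx-b_j-\sum_{i<j}u_{ji}\sin\theta_i\qquad(1\le j\le n),\\
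(g_{n+1},\dots,g_{D-1})(\bz)&=\bm A\bx+\bm c+\sum_j\bm a_j\sin\theta_j.
\end{align*}
Thus $\bg(\bz)=(\bs,\by)$ means that $\bth=\bth^{\bs}(\bx)$ and $\bh^{\bs}(\bx)=\by$.

\item Let $\Delta_l$ be the Jacobian minor of $\bg$ that omits column $l$, and let $J=(\sum_l\Delta_l^2)^{1/2}$. The set $F_{\bs,\by}=\{\bg=(\bs,\by),\ J>0\}$ is a smooth curve, possibly empty or disconnected, with tangent vector $((-1)^l\Delta_l)_l$. Let $\mu_{\bs,\by}$ be arc length on $F_{\bs,\by}$ divided by $J$. Where $\Delta_l\ne0$, it equals $|\dd z_l|/|\Delta_l|$.

\item We use the boxes
\[
B=[0,1]^d\times[0,2\pi]^n\quad\text{and}\quad U(\bx_0,\eps)=\{\bx:\|\bx-\bx_0\|_\infty\le\eps\}\times[-1,2\pi+1]^n.
\]
The largest density of $\mu_{\bs,\by}$ in $B$ is $V(\bs,\by)=\sup\{1/J(\bz):\bz\in F_{\bs,\by}\cap B\}\in[0,\infty]$, where $\sup\emptyset=0$.

\item For an integer $M\ge2$, divide $[0,1)^d$ into $K=M^d$ cubes of side $1/M$. The cube containing $\bx$ has index $k(\bx)=1+\sum_iM^{i-1}\lfloor Mx_i\rfloor$, and $\bx_k$ is the center of the $k$-th cube.
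\end{itemize}

\subsection{Ideas and Propositions for Proving the Theorems}\label{sec:ideas}

The matrix $\partial(g_1,\dots,g_n)/\partial\bth$ is triangular with unit diagonal. Hence $J>0$ exactly where the Jacobian of $\bh^{\bs}$ has rank $d-1$. For the same reason, when $l\le d$, the minor $\Delta_l$ agrees up to sign with the corresponding Jacobian minor of $\bh^{\bs}$. The coarea formula for $\bh^{\bs}$ therefore reads
\begin{equation}\label{eq:coarea}
\big|\{\bx:(\bx,\bth^{\bs}(\bx))\in Z\cap\{J>0\}\}\big|=\int_{\R^{d-1}}\mu_{\bs,\by}(Z)\,\dd\by
\end{equation}
for all $\bs\in\R^n$ and Borel sets $Z\subseteq\R^D$. The integrands used below are measurable, since $\bg$ is a coordinate projection in local charts on $\{J>0\}$.

By \eqref{eq:period}, reducing the phases modulo $2\pi$ cuts a fiber of $\bh$ into the pieces $F_{\bs,\by}\cap B$ with $\bs\in2\pi\Z^n$. Each piece has bounded complexity, but their number is not bounded. The first proposition shows that their total weight is.

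\begin{proposition}\label{prop:weight}
There is $C_0=C_0(n,d)$ such that every circuit in $\calH_n$ satisfies
\[
\sum_{\bs\in2\pi\Z^n}\int_{\R^{d-1}}V(\bs,\by)\,\dd\by\le C_0.
\]
\end{proposition}

The second proposition is the core of the argument. The part of a piece that lies over a small cube either has small measure relative to $V$, or survives a shift of the biases in one of finitely many integer directions.

\begin{proposition}\label{prop:shift}
Given $\alpha\in(0,1)$, there are $C_\alpha,\eps_\alpha>0$ and a finite set $\calK\subseteq\Z^n\setminus\{\bm0\}$, depending only on $\alpha,n,d$, with the following property. For every circuit in $\calH_n$, all $(\bs,\by)\in\R^{D-1}$, $\bx_0\in\R^d$, and $0<\eps\le\eps_\alpha$,
\[
\mu_{\bs,\by}\big(B\cap U(\bx_0,\eps)\big)\le\alpha V(\bs,\by)+C_\alpha\sum_{\bk\in\calK}\int_{-\pi}^{\pi}\mu_{\bs+\sigma\bk,\by}\big(U(\bx_0,2\eps)\big)\,\dd\sigma.
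\]
For $n=0$ the set $\calK$ is empty.
\end{proposition}

For the upper bounds, we first build \emph{model networks}, whose neurons may apply the identity, the square, \sine, or \ReLU. As $t\to0$,
\[
t^{-1}\sin(tx)\to x\quad\text{and}\quad 2t^{-2}(1-\cos tx)\to x^2
\]
locally uniformly. On a compact set, $\sin x=\SinTU_s(x+2\pi m)$ for a large integer $m$. Hence each of the first three types is a locally uniform limit of single \sine{} neurons, and also of single $\SinTU_s$ neurons. By \citet[Proposition~A.3]{ZZZZ}, \ReLU{} is a uniform limit on compact sets of affine combinations of two $\SinTU_s$ neurons. Such limits pass through compositions of continuous maps. So a model network is a uniform limit on $[0,1]^d$ of $\varrho$-activated MMNNs with the same depth and the same numbers of components. Each \ReLU{} counts twice in the width if $\varrho\in\calS$, and \ReLU{} must be absent if $\varrho=\sine$.

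The third proposition converts an approximate index into a function value using one component.

\begin{proposition}\label{prop:tail}
Given $f\in C([0,1]^d)$ and $M\ge2$, there is a model network $\chi:\R\to[\min f,\max f]$ without \ReLU, of width $2$, rank $1$, and depth at most $C(d)\log M$, such that
\[
|\chi(y)-f(\bx_k)|\le\tfrac14\omega_f(1/M)\quad\text{whenever }k\in\{1,\dots,K\}\text{ and }|y-k|\le\tfrac14.
\]
\end{proposition}

Two components can carry a numerator and a denominator. The last proposition provides the quotient that we will transmit in this way.

\begin{proposition}\label{prop:saw}
For every integer $m\ge4$, there are real $1$-periodic trigonometric polynomials $a$ and $b>0$ of degree at most $m^2$ such that
\[
|t-a(t)/b(t)|\le2^{-m/2}\quad\text{for }|t|\le\tfrac12-2^{-m/2}.
\]
\end{proposition}

\subsection{Detailed Proof of Theorem~\ref{thm:lower} Based on Propositions}\label{sec:pflower}

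We first prove, by induction on $n\ge0$, that
\begin{equation}\label{eq:kappa}
\kappa_n(\eps)\to0\quad\text{as }\eps\to0^+.
\end{equation}
Fix $\alpha\in(0,1)$ and $0<\eps\le\min\{\eps_\alpha/2,1/4\}$. Let $\bh\in\calH_n$ be $\eps$-injective on $E\subseteq[0,1]^d$. By inner regularity, it is enough to bound $|E|$ for compact $E$.

\paragraph{Step 1: choosing a decoder.}
On the compact set of pairs in $E$ at distance at least $2\eps$, the norm of $\bh(\bx)-\bh(\bx')$ is bounded away from zero. So $\bh+\eta(x_1,\dots,x_{d-1})$ is $2\eps$-injective on $E$ for small $\eta$. One of its Jacobian minors at $\bm0$ is a monic polynomial in $\eta$, hence nonzero for small $\eta\ne0$. By analyticity this minor is then nonzero almost everywhere. We may thus assume that $\bh$ is $2\eps$-injective on $E$ and has rank $d-1$ almost everywhere.

Let $G(\by)$ be the lexicographically smallest point of $E\cap\bh^{-1}(\by)$, or $\bm0$ if this set is empty. Then $G$ is Borel, takes values in $[0,1]^d$, and satisfies $\|\bx-G(\bh(\bx))\|_\infty\le2\eps$ on $E$.

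\paragraph{Step 2: shifting the biases.}
For each $\bx$, at least one $\bs\in2\pi\Z^n$ has $\bth^{\bs}(\bx)\in[0,2\pi]^n$. Equation~\eqref{eq:coarea} gives
\[
|E|\le\sum_{\bs\in2\pi\Z^n}\int\mu_{\bs,\by}\big(B\cap U(G(\by),2\eps)\big)\,\dd\by.
\]
We apply Proposition~\ref{prop:shift} to the integrand, and bound the first resulting term by Proposition~\ref{prop:weight}. For the second term we use \eqref{eq:coarea} and \eqref{eq:period} again. Given $\bx$, $\sigma$, and $\bk$, at most $2^n$ vectors $\bs\in2\pi\Z^n$ have $\bth^{\bs+\sigma\bk}(\bx)\in[-1,2\pi+1]^n$. Therefore
\begin{equation}\label{eq:E}
|E|\le C_0\alpha+2^nC_\alpha\sum_{\bk\in\calK}\int_{-\pi}^{\pi}\big|\{\bx\in\R^d:\|\bx-G(\bh^{\sigma\bk}(\bx))\|_\infty\le4\eps\}\big|\,\dd\sigma.
\end{equation}
For $n=0$ the sum is empty, and \eqref{eq:kappa} follows because $\alpha$ is arbitrary.

\paragraph{Step 3: removing a neuron.}
Let $n\ge1$ and $\bk\in\calK$, and let $j$ be the first index with $k_j\ne0$. Since $\bk$ is an integer vector, $\bh^{\sigma\bk}(\bx)$ is $2\pi$-periodic in $\sigma$. By Fubini's theorem, the integral in \eqref{eq:E} is unchanged when $\bh^{\sigma\bk}(\bx)$ is replaced by
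\[
\widetilde\bh_\sigma(\bx)=\bh^{(\sigma-\theta_j(\bx)/k_j)\bk}(\bx).
\]
In this expression the phases before the $j$-th are unchanged, and the $j$-th phase is the constant $\sigma k_j$. For $i>j$, the $i$-th bias gains the term $k_i(\sigma-\theta_j(\bx)/k_j)$, which is affine in $\bx$ and in $\sin\theta_1,\dots,\sin\theta_{j-1}$. Hence $\widetilde\bh_\sigma\in\calH_{n-1}$.

The set where $\|\bx-G(\widetilde\bh_\sigma(\bx))\|_\infty\le4\eps$ lies in $[-1,2]^d$, and $\widetilde\bh_\sigma$ is $8\eps$-injective on it. Rescaling to the unit cube bounds its measure by $3^d\kappa_{n-1}(3\eps)$. We obtain
\[
\kappa_n(\eps)\le C_0\alpha+2^{n+1}3^d\pi\,C_\alpha\,(\#\calK)\,\kappa_{n-1}(3\eps).
\]
Letting first $\eps\to0$ and then $\alpha\to0$ proves \eqref{eq:kappa}.

\paragraph{Step 4: proof of (i).}
Let $\bh$ be an encoder of size $n$. Classify the inputs according to the branch used by each \ReLU{} or \SinTU{} neuron. There are at most $2^n$ classes. On each class every neuron acts as a constant, the identity, or \sine, so $\bh$ agrees there with a member of $\calH_n$. Consequently,
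\begin{equation}\label{eq:enc}
|E|\le2^n\kappa_n(\eps)\quad\text{if $\bh$ is $\eps$-injective on a measurable set $E\subseteq[0,1]^d$.}
\end{equation}
The encoder is $2\eps$-injective on the set in (i), so (i) follows.

\paragraph{Step 5: proof of (ii).}
The cubes $X_m=[2^{-m},2^{1-m}]^d$, $m\ge1$, have disjoint interiors. Divide $X_m$ into cubes $X_{m,j}$, $1\le j\le m^d$, of side $\rho_m=2^{-m}/m$, and put $\delta_m=\rho_m/(4m^d)$. Define
\[
f(\bx)=\min\{\operatorname{dist}(\bx,\partial X_{m,j}),\ j\delta_m\}\quad\text{for }\bx\in X_{m,j},
\]
and $f=0$ elsewhere. This function is $1$-Lipschitz. It equals $j\delta_m$ on the cube concentric with $X_{m,j}$ that has half its side. For fixed $m$, the union $Y_m$ of these smaller cubes has measure $2^{-d}|X_m|$.

Given $n$, choose $m$ with $2^n\kappa_n(1/m)\le2^{-d-1}$. For any $\bh$ and $G$, let $E$ be the subset of $Y_m$ on which $|G\circ\bh-f|<\delta_m/2$. Two points of $E$ with the same value of $\bh$ lie in the same $X_{m,j}$. After rescaling $X_m$ to the unit cube, \eqref{eq:enc} gives $|E|\le2^{-d-1}|X_m|$. Hence
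\[
\|G\circ\bh-f\|_{L^1}\ge|Y_m\setminus E|\cdot\delta_m/2\ge2^{-d-2}|X_m|\,\delta_m.
\]
This bound depends only on $n$ and $d$, and the proof is complete.\qed

\medskip
For comparison, let $\bh$ be a single layer of $N$ \ReLU{} neurons with fewer than $d$ components. It has at most $(N+1)^d$ affine pieces, each constant in some direction. By Fubini's theorem, the bound in \eqref{eq:enc} can be replaced by $C(d)N^d\eps$. Step~5, applied to the unit cube itself with $m$ of order $N^d$, then gives a $1$-Lipschitz target with error at least $c(d)N^{-d(d+1)}$.

\subsection{Detailed Proofs of Theorems~\ref{thm:rankd}, \ref{thm:few}, and~\ref{thm:two} Based on Propositions}\label{sec:pfupper}

We may assume that $f$ is not constant, so that $\omega_f(t)>0$ for $t>0$. It then suffices to construct a model network that satisfies the required error bound strictly. We use the inequality $\omega_f(jt)\le j\,\omega_f(t)$ for $j\in\N^+$.

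\begin{proof}[Proof of Theorem~\ref{thm:rankd}]
We describe the computation with the floor function first. The state $\bm r\in\R^d$ starts at $\bx\in[0,1)^d$. Each of the first $L$ layers applies the baker's map
\[
(r_1,r_2)\mapsto\big(Nr_1-\lfloor Nr_1\rfloor,\ (r_2+\lfloor Nr_1\rfloor)/N\big)
\]
and keeps the other coordinates, except that the $L$-th layer outputs $r_1=0$. The base-$N$ expansion of $r_2$ now consists of the first $L$ digits of $x_1$ in reverse order, followed by the digits of $x_2$. The first component is free to serve as an accumulator. Each of the next $2L$ layers performs
\[
r_1\mapsto N^{d-1}r_1+\sum_{i=2}^dN^{i-2}\lfloor Nr_i\rfloor,\qquad r_i\mapsto Nr_i-\lfloor Nr_i\rfloor\quad(i\ge2).
\]
At the end, $\iota(\bx)=r_1+1\in\{1,\dots,N^{2L(d-1)}\}$ determines the first $L$ digits of every $x_i$. So there are numbers $y_j$ with $|y_{\iota(\bx)}-f(\bx)|\le\lceil\sqrt d\,\rceil\,\omega_f(N^{-L})$ for all $\bx\in[0,1)^d$.

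By \citet[Proposition~A.2]{ZZZZ}, any finite sequence $y_1,y_2,\dots$ can be approximated arbitrarily well by $u\sin(v\sin(wj))$, $j=1,2,\dots$, with suitable $u,v,w\in\R$. Since $\lceil\sqrt d\,\rceil<2\sqrt d$, two more layers give an error strictly below $2\sqrt d\,\omega_f(N^{-L})$.

Now replace the floor function by
\[
q_\eta(t)=\eta^{-1}\sum_{j=1}^{N-1}\big(\ReLU(t-j+\eta)-\ReLU(t-j)\big).
\]
For each $t\in[0,N)$ we have $q_\eta(t)=\lfloor t\rfloor$ when $\eta>0$ is small. Thus, for each $\bx\in[0,1)^d$, the output is unchanged for small $\eta$. It is always bounded by $|u|$, so dominated convergence preserves the strict $L^p$ bound for some $\eta$. Each of the first $3L$ layers uses at most $d$ identity neurons and $d(2N-2)$ \ReLU{} neurons, which gives the stated widths.
\end{proof}

The other two proofs share an error estimate. Suppose that a model network $S$ satisfies
\begin{equation}\label{eq:index}
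|S(\bx)-k(\bx)|\le\tfrac14\quad\text{outside a subset of $[0,1]^d$ of measure at most $(4dM)^{-p}$.}
\end{equation}
On the exceptional set, $|\chi\circ S-f|\le\max f-\min f\le dM\omega_f(1/M)$. Proposition~\ref{prop:tail} and $d\ge2$ therefore give
\begin{equation}\label{eq:err}
\|\chi\circ S-f\|_{L^p}\le\big(\lceil\sqrt d\,\rceil+\tfrac14+\tfrac14\big)\omega_f(1/M)<2\sqrt d\,\omega_f(1/M).
\end{equation}
We write $z_i=Mx_i-\frac12=\lfloor Mx_i\rfloor+e_i$, where $|e_i|\le\frac12$. We also use the increasing map $T(z)=z-\frac1{2\pi}\sin2\pi z$, which commutes with integer translations. For $|e|\le\frac14$ we have $|T(e)|\le\frac{2\pi^2}3|e|^3\le2e^2$, so its iterates satisfy
\begin{equation}\label{eq:T}
|T^{j}(e)|\le\tfrac12\cdot2^{-2^j}\quad\text{for }|e|\le\tfrac14.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Take $M=2^L$. The first task is to move every $z_i$ to within $\frac14$ of $\lfloor Mx_i\rfloor$, outside a set of measure at most $(4dM)^{-p}$.

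Let $\varrho\in\calS^+$. For $i=1,\dots,d$ in turn, pick $j\ne i$ and use two layers. The first replaces $z_j$ by $z_j'=z_j+\lambda\sin2\pi z_i$. The second restores $z_j=z'_j-\lambda\sin2\pi z_i$ and simultaneously replaces $z_i$ by
\[
z_i-\tfrac14\big(\ReLU(z_j'+1)-\ReLU(z_j'-1)-1\big).
\]
We always have $|z_j|\le M$. If $\lambda|\sin2\pi z_i|\ge M+1$, the bracket equals the sign of $e_i$, and the new offset lies in $[-\frac14,\frac14]$. For large $\lambda$ the exceptional set is as small as required. These $2d$ layers have width at most $d+5\le2d+3$, even when each \ReLU{} is counted twice.

Let $\varrho=\sine$. For $0\le t\le\frac14$ we have $0\le T(\frac12-t)\le\frac12-(1+\frac2\pi)t$. Also, $T$ is odd and maps $[-\frac14,\frac14]$ into itself. So $O(\log(1/\delta))$ applications of $T$ bring every offset with $|e_i|\le\frac12-\delta$ into $[-\frac14,\frac14]$. Choosing $2d\delta=(4dM)^{-p}$, we need at most $C(d,p)L$ layers of width $2d$.

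In both cases, apply $T$ to every coordinate another $\lceil\log_2(dL+1)\rceil$ times. By \eqref{eq:T}, the offsets drop to at most $1/(4K)$. Let the last of these layers output the single component $S=1+\sum_iM^{i-1}z_i$. Then \eqref{eq:index} holds. Appending $\chi$ adds at most $C(d)L$ layers with one component, and \eqref{eq:err} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $m$ be the largest integer with $4(2m^2+1)^d\le N$, and put $M=\lfloor2^{m/(4d+4p)}\rfloor$. For large $N$ we have $m\ge4$, $M\ge2$, and
\[
1/M\le e^{-cN^{1/(2d)}},\qquad K2^{-m/2}\le\tfrac18,\qquad 2d\,2^{-m/2}\le(4dM)^{-p}.
\]
Take $a,b$ from Proposition~\ref{prop:saw}, scaled so that $0<b\le1$, and define
\[
Q(\bx)=\prod_{i=1}^db(z_i),\qquad P(\bx)=Q(\bx)\Big(1+\sum_{i=1}^dM^{i-1}\Big(z_i-\frac{a(z_i)}{b(z_i)}\Big)\Big).
\]
Then $|P/Q-k(\bx)|\le\frac18$ outside a set of measure at most $(4dM)^{-p}$.

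We can write $P=\ell Q-\widetilde Q$, where $\ell$ is affine and each of $Q,\widetilde Q$ is a linear combination of at most $(2m^2+1)^d$ functions $\sin\vartheta$ with $\vartheta$ affine. Moreover,
\[
\ell\sin\vartheta=\lim_{t\to0}t^{-1}\big(\cos\vartheta-\cos(\vartheta+t\ell)\big).
\]
So $(P,Q)$ is a uniform limit on $[0,1]^d$ of sine layers of width $N$ with two components.

Next, iterate Goldschmidt's division step $(P,Q)\mapsto(P(2-Q),Q(2-Q))$, which needs two identity neurons and three squares. It preserves $P/Q$ and squares $1-Q$. Since $\min Q>0$, after finitely many steps the first component $S$ is uniformly within $\frac18$ of $P/Q$. Thus \eqref{eq:index} holds, and so does \eqref{eq:err}. The strict inequality survives when the first layer is replaced by a sufficiently accurate sine layer.
\end{proof}

\section{Proofs of Propositions in Section~\ref{sec:ideas}}\label{app:B}

We collect the published results that we need in Section~\ref{sec:tools}, and then prove the four propositions in order.

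\subsection{Tools}\label{sec:tools}

The word \emph{definable} refers to the o-minimal structure $\R_{\mathrm{an}}$. Its sets are those described by first-order formulas involving real polynomials and analytic functions restricted to compact boxes. When $\bz$ stays in a fixed compact box, $\bg(\bz)$ and its derivatives are definable jointly in $\bz$ and the weights. The weights need not be bounded, since they enter polynomially. For (T1) and (T2), see \citet{DM}.

\begin{enumerate}
\item[(T1)] The members of a definable family of sets have a bounded number of connected components, and these components belong to a definable family. In a definable family of univariate functions, each domain splits into a bounded number of points and open intervals on which the function is $C^1$ and monotone. A definable univariate function is piecewise analytic.

\item[(T2)] From a definable family of nonempty sets, one can choose a point that depends definably on the parameter.

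\item[(T3)] A Hausdorff limit of compact sets from a uniformly bounded definable family is definable \citep{MS,LS}.

\item[(T4)] Let $\bm p(t)$ and $\bpsi(\tau,t)$ be definable for $t\in(0,1)$ and $\tau$ in an open interval $I$, with $\bpsi$ bounded. Then there are $q\in\N^+$, $t_0>0$, and a nonempty open interval $I_1\subseteq I$ such that, for $0<t<t_0$, the function $\bm p(t^q)$ is a convergent Laurent series with finite principal part, and $\bpsi(\tau,t^q)$ is the restriction of an analytic map on $I_1\times(-t_0,t_0)$. This is the Puiseux theorem with parameters \citep{Paw}, applied after an analytic cell decomposition.

\item[(T5)] If a system of real analytic equations $\bm F(\bm u,\bm Y)=\bm0$, defined near $(\bm0,\bm Y_0)$, has a formal power series solution $\bm Y(\bm u)$ with $\bm Y(\bm0)=\bm Y_0$, then it has a convergent one with $\bm Y(\bm0)=\bm Y_0$ \citep{Artin}.

\item[(T6)] Let $\mathbb K\supseteq\C$ be a field, and let $\Omega_{\mathbb K/\C}$ be its space of K\"ahler differentials, whose dual is the space of $\C$-linear derivations of $\mathbb K$. Suppose that $\gamma_1,\dots,\gamma_r\in\C$ are linearly independent over $\mathbb Q$ and that $\sum_i\gamma_i\,\dd u_i/u_i=\dd v$ in $\Omega_{\mathbb K/\C}$, where $u_i\in\mathbb K\setminus\{0\}$ and $v\in\mathbb K$. Then every $u_i$ lies in $\C$ \citep{Ax,Ros}.
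\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:weight}}

For $1\le j\le D-1$, let $J_j=\|\nabla g_1\wedge\dots\wedge\nabla g_j\|_2$ and
\[
V_j(v_1,\dots,v_j)=\sup\{1/J_j(\bz):\bz\in B,\ J_j(\bz)>0,\ g_i(\bz)=v_i\text{ for }i\le j\}.
\]
Set $J_0=V_0=1$, and note that $V_{D-1}=V$. Where $J_{j-1}>0$, the ratio $J_j/J_{j-1}$ is the length of the component of $\nabla g_j$ orthogonal to $\nabla g_1,\dots,\nabla g_{j-1}$. Below, $C$ denotes constants depending only on $n$ and $d$. We claim that
\begin{equation}\label{eq:int}
\int_\R V_j(v_1,\dots,v_{j-1},v)\,\dd v\le C\,V_{j-1}(v_1,\dots,v_{j-1}).
\end{equation}

Fix $v_1,\dots,v_{j-1}$ with $V_{j-1}<\infty$, and let $H>0$. For each $v$ with $V_j>0$, use (T2) to choose $\bm\gamma(v)\in B$ such that
\[
g_i(\bm\gamma(v))=v_i\ \ (i<j),\qquad g_j(\bm\gamma(v))=v,\qquad \tfrac12\min\{V_j,H\}\le 1/J_j(\bm\gamma(v))<\infty.
\]
The choice is definable in all parameters. By (T1), apart from finitely many points, the domain of $\bm\gamma$ consists of at most $C$ intervals on which every coordinate is $C^1$ and monotone. As $\bm\gamma$ stays in $B$, it follows that $\int\|\bm\gamma'\|_2\,\dd v\le C$.

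On these intervals, $\bm\gamma'$ is orthogonal to $\nabla g_i$ for $i<j$, and $\nabla g_j\cdot\bm\gamma'=1$. Hence $1\le\|\bm\gamma'\|_2\,J_j/J_{j-1}$, and so
\[
\tfrac12\min\{V_j,H\}\le\|\bm\gamma'\|_2/J_{j-1}(\bm\gamma)\le\|\bm\gamma'\|_2\,V_{j-1}.
\]
Integrating and letting $H\to\infty$ proves \eqref{eq:int}.

Now let $j\le n$. We have $\partial g_j/\partial\theta_j=1$, while $\partial g_i/\partial\theta_j=0$ for $i<j$. Therefore $J_j\ge J_{j-1}$ and $V_j\le V_{j-1}\le1$. By (T1), $V_j$ has at most $C$ monotone pieces as a function of its last variable. Comparing the sum with the integral on each piece gives
\begin{equation}\label{eq:sum}
\sum_{v\in2\pi\Z}V_j(v_1,\dots,v_{j-1},v)\le\frac1{2\pi}\int_\R V_j\,\dd v+C\sup_vV_j\le C\,V_{j-1}(v_1,\dots,v_{j-1}).
\end{equation}
Applying \eqref{eq:int} for $j=D-1,\dots,n+1$ and then \eqref{eq:sum} for $j=n,\dots,1$ proves the proposition.\qed

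\subsection{Proof of Proposition~\ref{prop:shift}}

We need two lemmas. The first produces an abstract derivation that violates the chain rule for the phases by prescribed constants. It has no analogue for the triangle wave of Remark~\ref{rem:triangle}.

\begin{lemma}\label{lem:der}
Let $\F$ be the field of quotients of real analytic functions of $\tau$ on an open interval, and let $\bar\theta_1,\dots,\bar\theta_n$ be real analytic there. Suppose that $\bk\in\Z^n$ is orthogonal to
\[
\Gamma=\{\bm m\in\Z^n:\bm m\cdot\bar\bth\text{ is constant}\}.
\]
Then, for any $c\in\R$, there is an $\R$-linear derivation $\calD$ of $\F$ with $\calD\tau=c$ and, for all $j$,
\begin{equation}\label{eq:der}
\calD\sin\bar\theta_j=(\calD\bar\theta_j+k_j)\cos\bar\theta_j,\qquad\calD\cos\bar\theta_j=-(\calD\bar\theta_j+k_j)\sin\bar\theta_j.
\end{equation}
\end{lemma}

The second lemma uses this derivation to deform fibers. Fix a phase coordinate $l\in\{d+1,\dots,D\}$, and put
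\[
B'=[-1,1]^d\times[0,2\pi]^n\quad\text{and}\quad B''=[-2,2]^d\times[-1,2\pi+1]^n.
\]
Let $\bg$ be the system of a circuit in $\calH_n$, and let $\Lambda>0$. We call $(\bg,\Lambda)$ \emph{$(\bk,\beta)$-stable} if there is an interval $I'$ of length $\beta$ such that, for all $\tau\in I'$ and $|\sigma|\le\beta$, some $\bz\in B''$ satisfies
\[
z_l=\tau,\qquad\bg(\bz)=(\sigma\bk,\bm0),\qquad0<|\Delta_l(\bz)|\le2\Lambda.
\]
This is a definable condition, and it remains true when $\beta$ decreases.

\begin{lemma}\label{lem:stable}
Given $a>0$, there are $\beta\in(0,1]$ and a finite set $\calK\subseteq\Z^n\setminus\{\bm0\}$, depending only on $a,l,n,d$, with the following property. Let $I$ be a closed interval of length $a$, and let $\bpsi:I\to B'$ be a continuous map whose $n$ phase coordinates are $1$-Lipschitz. If
\begin{equation}\label{eq:arc}
\psi_l=\tau,\qquad\bg(\bpsi)=\bm0,\qquad0<|\Delta_l(\bpsi)|\le\Lambda
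\end{equation}
for all $\tau\in I$, then $(\bg,\Lambda)$ is $(\bk,\beta)$-stable for some $\bk\in\calK$.
\end{lemma}

The lemmas are proved in Sections~\ref{sec:pfder} and~\ref{sec:pfstable}. We first deduce the proposition.

\begin{proof}[Proof of Proposition~\ref{prop:shift}]
Write $F=F_{\bs,\by}\cap B\cap U(\bx_0,\eps)$, $\mu=\mu_{\bs,\by}$, and $V=V(\bs,\by)$. For $\Lambda\in(0,\infty]$, let $F^\Lambda=F\cap\{J\le\Lambda\}$. For each $l$, consider the connected components of the subset of $F^\Lambda$ where $|\Delta_l|=\max_i|\Delta_i|$. By (T1), this covers $F^\Lambda$ by at most $C_1=C_1(n,d)$ connected sets.

The coordinate $z_l$ is strictly monotone along each component of the curve $F_{\bs,\by}\cap\{\Delta_l\ne0\}$, and $|\dd z_i/\dd z_l|=|\Delta_i/\Delta_l|$ there. So each of our connected sets is a graph over an interval of the $z_l$-axis, with $1$-Lipschitz coordinates. Taking $\Lambda=\infty$ shows that $F$ has length at most $C_2=2\pi\sqrt D\,C_1$. Hence $\mu(F)\le C_2V$.

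There is nothing to prove unless $\mu(F)>\alpha V$, and in that case $0<V<\infty$. Set $\Lambda=2C_2/(\alpha V)$. Then $\mu(F\setminus F^\Lambda)\le C_2/\Lambda=\alpha V/2$. It follows that $\mu(F^\Lambda)>\alpha V/2$, so $F^\Lambda$ has length greater than $\alpha/2$. One of the graphs therefore extends over a closed interval of length $a=\alpha/(2\sqrt D\,C_1)$ in its coordinate $z_l$. Choose $\eps_\alpha=a/3$. The input coordinates vary by at most $2\eps<a$ on $F$, so $l>d$. For $n=0$ this is impossible, which settles that case.

Substitute $\bx=\bx_0+\eps\widetilde\bx$. In the new variables, $\bg-(\bs,\by)$ is again the system of a circuit in $\calH_n$, and our graph lies in $B'$. Since $l>d$, the minor $\Delta_l$ is multiplied by the constant $\eps^d$. Apply Lemma~\ref{lem:stable} with $\eps^d\Lambda$ in place of $\Lambda$, taking the smallest $\beta$ and the union of the sets $\calK$ over the $n$ possible values of $l$.

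In the original variables, we obtain $\bk\in\calK$ such that, for $|\sigma|\le\beta$, the set
\[
F_{\bs+\sigma\bk,\by}\cap U(\bx_0,2\eps)\cap\{0<|\Delta_l|\le2\Lambda\}
\]
has a projection on the $z_l$-axis that contains an interval of length $\beta$. Its $\mu_{\bs+\sigma\bk,\by}$-measure is thus at least $\beta/(2\Lambda)$. Consequently,
\[
\int_{-\pi}^\pi\mu_{\bs+\sigma\bk,\by}\big(U(\bx_0,2\eps)\big)\,\dd\sigma\ge\frac{\beta^2}\Lambda=\frac{\alpha\beta^2V}{2C_2}\ge\frac{\alpha\beta^2}{2C_2^2}\,\mu(F).
\]
The proposition holds with $C_\alpha=2C_2^2/(\alpha\beta^2)$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:der}}\label{sec:pfder}

We follow \citet{Ax}. Let $\mathbb K=\F(\ii)$ and $\zeta_j=e^{\ii\bar\theta_j}$, and write $\zeta^{\bm m}=\prod_j\zeta_j^{m_j}$. Define
\[
\omega_j=\frac{\dd\zeta_j}{\ii\zeta_j}-\dd\bar\theta_j\in\Omega_{\mathbb K/\C}.
\]
For $\bm m\in\Gamma$, both $\zeta^{\bm m}$ and $\bm m\cdot\bar\bth$ are constant, so $\sum_jm_j\omega_j=0$. Let $A$ be a maximal set of indices for which the functions $\bar\theta_j$, $j\in A$, are linearly independent over $\mathbb Q$ modulo constants. We claim that the forms $\omega_j$, $j\in A$, are linearly independent over $\mathbb K$.

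Otherwise, take a relation $\sum_{j\in A}c_j\omega_j=0$ with the fewest nonzero coefficients, one of them equal to $1$. Differentiation in $\tau$ acts on $\Omega_{\mathbb K/\C}$ by $(u\,\dd v)'=u'\,\dd v+u\,\dd(v')$. Since $\zeta_j'=\ii\bar\theta_j'\zeta_j$, we have $\omega_j'=0$. Thus $\sum_jc_j'\omega_j=0$ is a shorter relation, which forces all $c_j$ to lie in $\C$.

Choose a $\Z$-basis $\gamma_1,\dots,\gamma_r$ of the additive group generated by the $c_j$. Write $(c_j)_j=\sum_i\gamma_i\bm m_i$ with integer vectors $\bm m_i$ supported on $A$. The relation becomes
\[
\sum_i\gamma_i\,\frac{\dd\zeta^{\bm m_i}}{\zeta^{\bm m_i}}=\dd\Big(\ii\sum_jc_j\bar\theta_j\Big).
\]
By (T6), each $\zeta^{\bm m_i}$ is constant, and hence so is $\bm m_i\cdot\bar\bth$. The choice of $A$ gives $\bm m_i=\bm0$ for all $i$, a contradiction.

By the claim, there is a $\C$-linear derivation $\calD$ of $\mathbb K$ with $\omega_j(\calD)=k_j$ for $j\in A$. For $j\notin A$, some $\bm m\in\Gamma$ supported on $A\cup\{j\}$ has $m_j\ne0$. Since $\bm m\cdot\bk=0$, we get $\omega_j(\calD)=k_j$ for this $j$ as well. Thus $\calD\zeta_j=\ii\zeta_j(\calD\bar\theta_j+k_j)$, which implies \eqref{eq:der}.

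The real part of $\calD|_\F$ is a derivation of $\F$ that still satisfies \eqref{eq:der}. Adding an $\F$-multiple of $\dd/\dd\tau$ preserves \eqref{eq:der} and allows us to arrange $\calD\tau=c$.\qed

\subsubsection{Proof of Lemma~\ref{lem:stable}}\label{sec:pfstable}

Suppose that the lemma is false. Then, for each $\nu\in\N^+$, there are $\bg^\nu,\Lambda^\nu,I^\nu,\bpsi^\nu$ satisfying its hypotheses such that $(\bg^\nu,\Lambda^\nu)$ is not $(\bk,1/\nu)$-stable for any integer vector with $0<\|\bk\|_\infty\le\nu$.

\paragraph{Step 1: choosing the direction.}
The intervals $I^\nu$ lie in $[0,2\pi]$. Along a subsequence, they contain a common closed interval $I$ of positive length. By the Arzel\`a--Ascoli theorem, we may also assume that the phase parts $\bth^\nu$ of $\bpsi^\nu$ converge uniformly on $I$ to a map $\bar\bth$. Note that $\bar\theta_{l-d}(\tau)=\tau$.

The set $\bpsi^\nu(I)$ is compact and connected. By the implicit function theorem, it is relatively open in
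\[
\{\bz\in B':z_l\in I,\ \bg^\nu(\bz)=\bm0,\ \Delta^\nu_l(\bz)\ne0\},
\]
so it is a connected component of this set. By (T1), the sets $\bth^\nu(I)$ belong to one definable family. By (T3), their Hausdorff limit $\bar\bth(I)$ is definable. Since $\tau$ is one of its coordinates, the map $\bar\bth$ is definable.

Replace $I$ by an open subinterval on which $\bar\bth$ is analytic, and let $\Gamma$ be as in Lemma~\ref{lem:der}. By analyticity, $\Gamma$ does not change if $I$ is shrunk further. No nonzero multiple of the $(l-d)$-th unit vector lies in $\Gamma$, so $\Gamma$ has rank less than $n$. Fix $\bk\in\Z^n\setminus\{\bm0\}$ orthogonal to $\Gamma$.

\paragraph{Step 2: passing to an analytic family.}
For $t\in(0,1)$, consider the pairs $(\bg,\Lambda)$ with the following two properties:
\begin{itemize}
\item $(\bg,\Lambda)$ is not $(\bk,t)$-stable;
\item for every $\tau\in I$, some point $\bpsi\in B'$ satisfies \eqref{eq:arc} and has phase part within $t$ of $\bar\bth(\tau)$.
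\end{itemize}
These sets of pairs form a definable family, where $\bg$ is identified with its weights. Each is nonempty, since it contains $(\bg^\nu,\Lambda^\nu)$ for large $\nu$. By (T2), we can choose such a pair $(\bg_t,\Lambda_t)$ and such points $\bpsi(\tau,t)$ definably.

Now apply (T4), replace $t$ by $t^q$, and shrink $I$. The weights of $\bg_t$ become convergent Laurent series in $t$. The map $\bpsi=(\bx,\bth)$ becomes analytic on $I\times(-t_0,t_0)$, with $\bth(\tau,0)=\bar\bth(\tau)$. For small $t>0$, the relations \eqref{eq:arc} hold for $(\bg_t,\Lambda_t)$, and
\begin{equation}\label{eq:unstable}
(\bg_t,\Lambda_t)\text{ is not $(\bk,t^q)$-stable.}
\end{equation}
Let $\Delta_{l,t}$ denote the minor of $\bg_t$. Since it does not vanish along $\bpsi$ for $t>0$, we can write
\begin{equation}\label{eq:minor}
\Delta_{l,t}(\bpsi(\tau,t))=t^{r}\delta(\tau,t),
\end{equation}
where $r\in\Z$, $\delta$ is analytic, and $\delta(\cdot,0)\not\equiv0$.

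\paragraph{Step 3: a formal deformation.}
Take $\calD$ from Lemma~\ref{lem:der} with $\calD\tau=-k_{l-d}$. Let it act on $\F[[t]]$ coefficient by coefficient, and define
\[
\calE=\sum_{m\ge0}\frac{\sigma^m}{m!}\calD^m:\ \F[[t]]\to\F[[t,\sigma]].
\]
By the Leibniz rule, $\calE$ is a ring homomorphism. It fixes $\R[[t]]$ and commutes with $t$-adically convergent sums. We extend it $\C$-linearly. Expanding $\bpsi$ in powers of $t$, set
\[
\bPsi=(\calE\bx,\bm\Theta)\in\F[[t,\sigma]]^D,\qquad\text{where }\bm\Theta=\calE\bth+\sigma\bk.
\]
No negative powers of $t$ occur in $\bPsi$, although the weights may have poles at $t=0$. The constant term of $\Theta_j$ is $\bar\theta_j$, so $\sin\Theta_j$ and $\cos\Theta_j$ are defined by Taylor expansion at $\bar\theta_j$. We claim that
\begin{equation}\label{eq:commute}
\calE\sin\theta_j=\sin\Theta_j\quad\text{and}\quad\calE\cos\theta_j=\cos\Theta_j.
\end{equation}

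Let $\zeta=e^{\ii\bar\theta_j}$. Applying $\calE$ to \eqref{eq:der} and using $\partial_\sigma\calE=\calE\calD$, we get
\[
\partial_\sigma(\calE\zeta)=\ii\,(\calE\zeta)\,\partial_\sigma(\calE\bar\theta_j+\sigma k_j).
\]
This equation has only one power series solution that equals $\zeta$ at $\sigma=0$, so
\[
\calE\zeta=\zeta\exp\big(\ii(\calE\bar\theta_j-\bar\theta_j+\sigma k_j)\big).
\]
Since $\theta_j-\bar\theta_j$ is divisible by $t$, we also have
\[
\calE\exp\big(\ii(\theta_j-\bar\theta_j)\big)=\exp\big(\ii(\calE\theta_j-\calE\bar\theta_j)\big).
\]
The product of these identities is $\calE e^{\ii\theta_j}=\zeta\exp(\ii(\Theta_j-\bar\theta_j))$, which proves \eqref{eq:commute}.

Multiply the identity $\bg_t(\bpsi)=\bm0$ and the identity \eqref{eq:minor} by a power of $t$ that clears all poles, and apply $\calE$. In $\bg_t$, a phase occurs outside a sine only as the term $\theta_j$ of $g_j$. The minor is a polynomial in the weights and the cosines of the phases. Therefore \eqref{eq:commute} and $\calE\tau=\tau-\sigma k_{l-d}$ show that $\bPsi$ and $Y=\calE\delta$ solve
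\begin{equation}\label{eq:system}
\Psi_l=\tau,\qquad\bg_t(\bPsi)=(\sigma\bk,\bm0),\qquad\Delta_{l,t}(\bPsi)=t^rY.
\end{equation}

\paragraph{Step 4: a convergent deformation.}
The series $\bPsi$ and $Y$ have countably many coefficients in $\F$, each with countably many poles. Choose $\tau_0\in I$ that avoids all these poles and has $\delta(\tau_0,0)\ne0$. Expanding the coefficients at $\tau_0$ turns $(\bPsi,Y)$ into a formal power series in $(\tau-\tau_0,t,\sigma)$ with constant term $(\bpsi(\tau_0,0),\delta(\tau_0,0))$.

With the poles in $t$ cleared, \eqref{eq:system} is an analytic system. By (T5), it has a convergent solution with the same constant term, which we again call $(\bPsi,Y)$. The point $\bpsi(\tau_0,0)\in B'$ lies in the interior of $B''$. By continuity, there is $\beta_0>0$ such that
\[
\bPsi\in B''\quad\text{and}\quad\tfrac12\le Y/\delta(\tau,t)\le2\qquad\text{whenever }|\tau-\tau_0|,\ |t|,\ |\sigma|\le\beta_0.
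\]
For such $\tau,\sigma$ and small $t>0$, Equations~\eqref{eq:minor} and~\eqref{eq:system} give
\[
0<|\Delta_{l,t}(\bPsi)|\le2|\Delta_{l,t}(\bpsi(\tau,t))|\le2\Lambda_t.
\]
Thus $(\bg_t,\Lambda_t)$ is $(\bk,\beta_0)$-stable for all small $t>0$. This contradicts \eqref{eq:unstable} as soon as $t^q\le\beta_0$, and the lemma is proved.\qed

\subsection{Proof of Proposition~\ref{prop:tail}}

We use the classical nested-interval argument for lacunary frequencies. Write $[\min f,\max f]=[c_0-u,c_0+u]$ and $\eta=1/(4dM)$. Since $2u\le dM\omega_f(1/M)$, we have $2u\eta\le\frac14\omega_f(1/M)$. Choose $\varphi_k\in[0,2\pi)$ with $f(\bx_k)=c_0+u\sin\varphi_k$.

Let $q$ be the least power of two with $q\ge K\log_2(4\pi/\eta)$. For $1\le k<K$,
\[
\big((k+1)/k\big)^q\ge(1+1/K)^q\ge2^{q/K}\ge4\pi/\eta.
\]
We construct nested closed intervals $I_k$ of length $\eta/k^q$ such that $k^qI_k\subseteq[\varphi_k,\varphi_k+\eta]+2\pi\Z$. Start with $I_1=[\varphi_1,\varphi_1+\eta]$. Given $I_k$, the interval $(k+1)^qI_k$ has length at least $4\pi$. It therefore contains a translate of $[\varphi_{k+1},\varphi_{k+1}+\eta]$ by a multiple of $2\pi$, which defines $I_{k+1}$. Fix $v\in I_K\subseteq[0,4\pi]$.

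Let $j$ be the least positive integer with $4\pi q(K+1)^q\,2^{-2^j}\le\eta$, and define
\[
\chi(y)=c_0+u\sin\big(v\,(T^j(y))^q\big).
\]
If $|y-k|\le\frac14$, then \eqref{eq:T} and the mean value theorem give $|v(T^j(y))^q-vk^q|\le\eta$. Hence $|\chi(y)-f(\bx_k)|\le2u\eta\le\frac14\omega_f(1/M)$.

The network consists of $j$ copies of $T$, then $\log_2q$ squarings, and one sine. Each layer has one component and at most two neurons, and both $j$ and $\log_2q$ are at most $C(d)\log M$.\qed

\subsection{Proof of Proposition~\ref{prop:saw}}

For $|t|<\frac12$, put $u=\tan\pi t$. Then $\pi t=\int_0^1r_t(y)\,\dd y$, where
\[
r_t(y)=\frac{u}{1+u^2y^2}=\frac{\sin2\pi t}{(1+y^2)+(1-y^2)\cos2\pi t}.
\]
Discard the interval $[0,2^{-m}]$, which contributes at most $|u|2^{-m}$. On each interval $[\lambda,2\lambda]$ with $\lambda=2^{-1},\dots,2^{-m}$, apply the $m$-point Gauss rule. It has positive weights and is exact for polynomials of degree less than $2m$. For each of the $m^2$ nodes $y>0$, the last denominator above is a positive trigonometric polynomial in $t$ of degree at most one. The total quadrature sum, divided by $\pi$, therefore has the required form $a(t)/b(t)$.

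On the complex disk $|y-\frac32\lambda|\le\lambda$, we have $|\arg y|\le\arcsin\frac23<\frac\pi4$, so $\operatorname{Re}y^2\ge0$. It follows that $|1+u^2y^2|\ge\max\{1,|uy|^2\}\ge|uy|$, and hence $|r_t(y)|\le2/\lambda$ on this disk. By Cauchy's estimates, the Taylor polynomial of degree $2m-1$ at $\frac32\lambda$ has error at most $4^{1-m}/\lambda$ on $[\lambda,2\lambda]$. The quadrature error on this interval is thus at most $8\cdot4^{-m}$.

If $|t|\le\frac12-2^{-m/2}$, then $|u|\le2^{m/2}/\pi$. For $m\ge4$ we conclude that
\[
|t-a(t)/b(t)|\le\frac1\pi\Big(8m\,4^{-m}+\frac{2^{-m/2}}\pi\Big)\le2^{-m/2},
\]
which proves the proposition.\qed

\end{document}
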